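\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cset}{\mathcal{U}}
\newcommand{\dset}{\mathcal{D}}
\newcommand{\words}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}

\title{Fixed-Accuracy Hamilton-Jacobi Reachability in Cubic Time for Smooth Network Games with Ellipsoidal Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamilton-Jacobi reachability certifies that a controller can reach or avoid a target despite disturbance. Grid methods take time exponential in the dimension, and state-augmented linear games have no general bound on their conservatism. We prove that, for a class of nonlinear two-player games, the value at a given state can be computed deterministically to any fixed accuracy $\eps$ in $Cn^3$ real-arithmetic operations, along with a controller that achieves it. Here $n$ bounds the numbers of states, inputs and internal signals per layer. The dynamics and target are built from linear maps and coordinatewise $C^2$ nonlinearities, and the inputs range over Euclidean unit balls of any dimension. The constant $C$ depends only on $\eps$ and on a bound for the depth, the spectral norms, the first two derivatives, the horizon, the number of balls, and the speed of each signal along the zero-input trajectory. It is computable but far too large for practical use. The same argument yields a state augmentation: on a unit ball of states, the value is determined to within $\eps$ by $O(n)$ linear and $O(1)$ quadratic lifting functions, each known only to a precision independent of $n$. Finally, the problem is NP-hard if the balls are replaced by boxes, if the nonlinearities are only Lipschitz, or if the accuracy is inverse polynomial.
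\end{abstract}

\section{Preamble}

Hamilton-Jacobi reachability (HJR) asks whether a controller can bring a system to a target, or keep it away from one, whatever a bounded disturbance does. The answer is the sign of the value of a differential game \cite{evans,mitchell}. Dynamic programming computes this value to any accuracy, but on a grid whose size is exponential in the state dimension.

Several methods scale much further by giving up control of the accuracy. The generalized Hopf formula treats linear games one state at a time \cite{darbon,chow}. With two players it is in general a non-convex program, and with a time-dependent Hamiltonian it is known to give the value only under further conditions \cite{rublev,sutavani}. Sharpless, Chow and Herbert \cite{source} apply it to nonlinear systems by lifting the state, fitting a linear model, and handing the model error to the adversary. They prove that the resulting game is conservative. They do not bound its distance from the true game, and in their Van der Pol experiment the largest lift is not the tightest. Later work shows that exact linear lifts of controlled systems are exceptional \cite{shang,heeg}, and the spectral Koopman-Hopf estimates of \cite{sutavani} involve residuals that are not known to vanish. Learned value functions \cite{deepreach,feng} come with no a priori bound on the work needed for a given accuracy.

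This leaves the question behind \cite{source}: can a high-dimensional nonlinear game be solved to a prescribed accuracy, with a deterministic guarantee, at polynomial cost?

The closest rigorous results restrict the choices of the players. McEneaney's max-plus method is cubic in the dimension, but treats convex Hamiltonians that are maxima of finitely many linear-quadratic ones \cite{mceneaney}. Reisinger and Zhang show that polynomial-size neural networks can represent game values in mean square, for open-loop play over finite input sets of polynomial size \cite{reisinger}. A single player facing a fixed number of quadratic forms has a tractable problem \cite{barvinok,grigoriev}. When the number of inputs is fixed, one may also search the game tree. None of this covers feedback play over high-dimensional balls, where a grid of the inputs is already exponential.

In this work we answer the question positively for smooth network systems whose inputs lie in Euclidean balls. The couplings may be dense and of full rank, and no stability, symmetry or convexity of the value is assumed. The depth, norms, derivatives, horizon and nominal signal speeds must be bounded independently of the dimension, as stated in (A1)--(A3) below. To our knowledge the bound is new even for linear dynamics. It is a complexity result, and its constant rules out direct implementation.

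The contributions are:
\begin{enumerate}
\item a deterministic algorithm, cubic in the dimension at fixed accuracy, that under (A1)--(A3) returns conservative $\eps$-tight \textit{Reach} and \textit{Avoid} values and their controllers (Theorem~\ref{thm:main}),
\item under the same assumptions, an explicit linear-quadratic state augmentation in which the value tolerates an entrywise error of dimension-free size (Theorem~\ref{thm:aug}), and
\item hardness results for box inputs, nonsmooth networks and fine accuracy (Proposition~\ref{prop:hard}).
\end{enumerate}

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry of a vector, $e_i$ for the coordinate vectors, and $\ball$ for the closed Euclidean unit ball. As in \cite{source}, the system is affine in its inputs,
\begin{equation}
\dot x=f(x,u,d)\triangleq f_x(x)+h_1(x)u+h_2(x)d ,
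\label{eq:dyn}
\end{equation}
with measurable signals $u(\tau)\in\cset$ and $d(\tau)\in\dset$ on $[t,T]$. The trajectory from $x$ at time $t$ is $\xi(\cdot)$.

\subsection{Hamilton-Jacobi Reachability Problem}

The target is $\mathcal T=\{J\le0\}$ for a terminal cost $J$. Let $\mathfrak d$ range over the non-anticipative maps from control signals to disturbance signals. The \textit{Reach} and \textit{Avoid} values are
\begin{equation}
\begin{aligned}
V(x,t)&\triangleq\sup_{\mathfrak d}\inf_{u(\cdot)}J(\xi(T)),\\
V^-(x,t)&\triangleq\inf_{\mathfrak d}\sup_{u(\cdot)}J(\xi(T)),
\end{aligned}
\end{equation}
where $\xi$ is driven by $u(\cdot)$ and $\mathfrak d[u](\cdot)$. Note that $-V^-$ is the \textit{Reach} value for the cost $-J$.

\subsection{Network Systems}

Fix an integer $\Lambda\ge2$. A \textit{layer} is a map $y\mapsto\sigma(Ay+b)$, where $\|A\|\le\Lambda$, the offset $b$ is arbitrary, and $\sigma$ applies to each coordinate $i$ a function $\sigma_i\in C^2(\R)$ with $|\sigma_i'|,|\sigma_i''|\le\Lambda$. The $\sigma_i$ may all differ and may be the identity. The entries of $Ay+b$ are the \textit{signals} of the layer. A \textit{network map} is a composition of at most $\Lambda$ layers.

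Let $x_0$ be the state at which the value is wanted, and let $\bar x(\cdot)$ be the trajectory from $x_0$ with zero inputs. We assume:
\begin{itemize}
\item[(A1)] $f$ is a network map of $(x,u,d)$, $J(x)=|G(x)|-c$ for a network map $G$ and some $c\in\R$, and $T-t\le\Lambda$.
\item[(A2)] Each of $\cset$ and $\dset$ is a product of at most $\Lambda$ Euclidean unit balls, of any dimensions.
\item[(A3)] Each coordinate of $\bar x(\tau)$, and each signal arising in $f(\bar x(\tau),0,0)$, is $\Lambda$-Lipschitz in $\tau$.
\end{itemize}
Let $n$ be the largest input or output dimension of a layer of $f$ or $G$. Ellipsoidal input sets with bounded axes are absorbed into the first layer, and an affine $G$ gives the ellipsoidal targets of \cite{source}. Condition (A3) is entrywise, so the whole network may be in motion, with $|\dot{\bar x}|$ of order $\sqrt n$.

\subsection{Model of Computation}

An arithmetic operation, comparison, square root, or evaluation of $\sigma_i$ or $\sigma_i'$ costs one unit. As is customary, the eigendecomposition of a symmetric $n\times n$ matrix costs $O(n^3)$.

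A first-order sentence about a labelled graph is built from tests of equality, adjacency and labels, by Boolean connectives and quantifiers over vertices. We use the following known result.

\begin{Theorem}[Seese \cite{seese}; see also \cite{frick}]\label{thm:seese}
Consider graphs on $m$ vertices of degree at most $\Delta$, whose vertices and ordered adjacent pairs carry labels from a finite set. A deterministic algorithm decides a first-order sentence $\varphi$ on such a graph in time $C_0m$, where $C_0$ is computable from $\varphi$, $\Delta$ and the label set.
\end{Theorem}

\section{RESULTS}

The principal result is the following.

\begin{Theorem}\label{thm:main}
For every $\Lambda$ and rational $\eps>0$ there is a computable constant $C=C(\Lambda,\eps)$ with the following property. Given a game and a state $x_0$ satisfying (A1)--(A3), a deterministic algorithm returns, in at most $Cn^3$ operations, numbers $\hat V$ and $\hat V^-$ with
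\begin{equation}
\begin{aligned}
V(x_0,t)&\le\hat V\le V(x_0,t)+\eps,\\
V^-(x_0,t)-\eps&\le\hat V^-\le V^-(x_0,t).
\end{aligned}
\label{eq:main}
\end{equation}
Moreover, there are sample-and-hold state feedback controllers, with at most $C$ updates of cost $Cn^3$ each, which from $x_0$ and against every disturbance signal achieve $J(\xi(T))\le\hat V$ in the \textit{Reach} game and $J(\xi(T))\ge\hat V^-$ in the \textit{Avoid} game.
\end{Theorem}

Thus $\hat V\le0$ certifies that the target is reached, and $\hat V^->0$ certifies that it is avoided, as in \cite{source}. In addition, the certificate is found whenever the controller can win with a margin larger than $\eps$.

The second result identifies a state augmentation that carries the value.

\begin{Theorem}\label{thm:aug}
For every $\Lambda$ and rational $\eps>0$ there are computable $C$ and $\delta>0$, depending on nothing else, with the following property. Under (A1)--(A3), one can compute in $Cn^3$ operations a lifting function $\Psi$ whose entries are $x$, at most $Cn$ functions $g^\top(x-x_0)$ with $|g|\le1$, and at most $C$ functions $(x-x_0)^\top Q(x-x_0)$ with $\|Q\|\le1$, such that for all $x,x'\in x_0+\ball$,
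\[
\|\Psi(x)-\Psi(x')\|_\infty\le\delta\implies|V(x,t)-V(x',t)|\le\eps,
\]
and likewise for $V^-$.
\end{Theorem}

An entrywise error of size $\delta$ can have Euclidean norm $\delta\sqrt n$, so this does not follow from Lipschitz continuity. The quadratic lifting functions are essential. Indeed, take $f=0$, $x_0=0$ and $J=|x|$ on $\R^p$. By Hoeffding's inequality, any list of fewer than $\frac12e^{p\delta^2/2}$ unit linear functions is at most $\delta$ in modulus at some point of $\{\pm p^{-1/2}\}^p$. The value at that point exceeds the value at $0$ by one.

The third result shows that three natural strengthenings fail. It is stated in the usual bit model, with rational matrices.

\begin{Proposition}\label{prop:hard}
There is an absolute $\eps_0>0$ such that, with $\Lambda=3$ and no control, it is NP-hard to approximate $V(x_0,t)$
\begin{enumerate}
\item within $\eps_0$, if $\dset$ may be the cube inscribed in $\ball$, even for linear $f$ and $G$,
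\item within $\eps_0$, if $\sigma_i$ may be the absolute value, or
\item within $\eps_0^2/(4\sqrt n)$, under (A1)--(A3).
\end{enumerate}
\end{Proposition}

Theorems~\ref{thm:main} and \ref{thm:aug} are proved in Sec.~\ref{sec:proof}, and Proposition~\ref{prop:hard} in Sec.~\ref{sec:hard}. The difficulty is that an input ball contains exponentially many well-separated points, while the continuation value is neither convex nor concave. We show that most of these points are strategically equivalent.

Lemma~\ref{lem:time} replaces the game by one with a bounded number of stages. Lemma~\ref{lem:mirror} then compares two states $a+b$ and $a-b$. Suppose that short products of the system matrices neither correlate $b$ with $a$ nor concentrate $b$ on any coordinate. Then the two states have nearly the same value, even when they are far apart. One would like to copy each play from one state to the other by a reflection, but the opponent can aim at the places where that reflection fails to commute with the dynamics. We therefore keep a long nested family of reflections, and after each move discard those that the opponent has spoiled.

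Lemma~\ref{lem:short} shows that every input is equivalent in this sense to a \textit{short} one, built from a bounded number of coordinate vectors and eigenvectors. Finally, a matrix of bounded spectral norm has only boundedly many large entries in each row and column. The choice of coordinates is therefore a game on a graph of bounded degree, which Theorem~\ref{thm:seese} solves (Lemma~\ref{lem:solve}).

Several ingredients have known ancestors. The time discretization is classical \cite{fleming}, and we only check that its constants are dimension-free. Copying moves is the back-and-forth method of \cite{ehrenfeucht}. The nested projections are modelled on quasicentral approximate units \cite{arveson}, and quantifier elimination for Hilbert spaces with operators \cite{argoty} is a qualitative, linear relative of Theorem~\ref{thm:aug}. Lemma~\ref{lem:short} combines the energy increment of \cite{frieze} with Blackwell's averaging rule \cite{blackwell}, in a finite version of the convexity of the joint essential numerical range \cite{lipoon}.

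\section{Proof of Theorems \ref{thm:main} and \ref{thm:aug}}\label{sec:proof}

All constants hidden in $O(\cdot)$ are computable and independent of the dimension. Each proof states what they depend on.

Fix $N$, and let $h=(T-t)/N$ and $\tau_l=t+lh$. The map $f$ is $\Lambda^{2\Lambda}$-Lipschitz, and $|\dot{\bar x}|\le\Lambda\sqrt n$ by (A3). Hence $O(N^2\sqrt n)$ Euler steps, each of cost $O(n^2)$, give points $x^0=x_0,x^1,\dots,x^N$ with $|x^l-\bar x(\tau_l)|\le N^{-2}$. Put
\[
F_l(z,u,d)\triangleq f(x^l+z,u,d)-f(x^l,0,0),
\]
and define $V_N(z)\triangleq J(x^N+z)$ and
\begin{equation}
V_l(z)\triangleq\min_{u\in\cset}\max_{d\in\dset}V_{l+1}\big(z+hF_l(z,u,d)\big).
\label{eq:euler}
\end{equation}

\begin{Lemma}[Dimension-Free Time Discretization]\label{lem:time}
There is a constant $c_\Lambda$, depending only on $\Lambda$, such that the following hold for trajectories from any $x\in x_0+\ball$, with $z^l\triangleq\xi(\tau_l)-x^l$.
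\begin{enumerate}
\item $|z^l|\le c_\Lambda$ for all inputs and all $l$.
\item If on each $[\tau_l,\tau_{l+1})$ the controller holds an input that attains the minimum in \eqref{eq:euler} at $z^l$ to within $N^{-2}$, then $J(\xi(T))\le V_0(z^0)+c_\Lambda/N$ for every disturbance.
\item $|V(x,t)-V_0(z^0)|\le c_\Lambda/N$.
\end{enumerate}
The same statements hold with $-J$ in place of $J$.
\end{Lemma}

\begin{proof}
Constants depend only on $\Lambda$. The deviation $z=\xi-\bar x$ obeys $\dot z=\tilde f$, where
\[
\tilde f(\tau,z,u,d)=f(\bar x(\tau)+z,u,d)-f(\bar x(\tau),0,0).
\]
The map $\tilde f(\tau,\cdot)$ is the composition of the \textit{centered layers}
\begin{equation}
y\mapsto\sigma(\bar a+Ay)-\sigma(\bar a),
\label{eq:centered}
\end{equation}
where $\bar a=\bar a(\tau)$ lists the nominal signals of the layer. A centered layer fixes $0$ and is $\Lambda^2$-Lipschitz in $y$. By (A3) and the bound on $\sigma_i''$, it is $\Lambda^3|y|$-Lipschitz in $\tau$. So $\tilde f$ grows at most linearly, and Gronwall's inequality gives 1).

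On balls of radius $O(1)$, $\tilde f$ is bounded and Lipschitz in all its arguments, with constants $O(1)$. Also $F_l=\tilde f(\tau_l,\cdot)+O(N^{-2})$, and every $V_l$ is $O(1)$-Lipschitz. Let $u^l\in\cset$ and $\bar d^{\,l}\in\dset$ be the averages of the inputs over $[\tau_l,\tau_{l+1}]$. Since $F_l$ is affine in the inputs,
\begin{equation}
z^{l+1}=z^l+hF_l(z^l,u^l,\bar d^{\,l})+O(N^{-2}).
\label{eq:consistent}
\end{equation}
For the controller in 2) this gives $V_{l+1}(z^{l+1})\le V_l(z^l)+O(N^{-2})$, and summing proves 2). Against any non-anticipative strategy, that controller determines a control signal interval by interval. Hence $V(x,t)\le V_0(z^0)+O(1/N)$.

For the reverse inequality, the disturbance runs a copy $\zeta^l$ of the discrete game from $\zeta^0=z^0$. At time $\tau_{l+1}$ it knows $u^l$. It picks $d^l$ so that $\zeta^{l+1}=\zeta^l+hF_l(\zeta^l,u^l,d^l)$ maximizes $V_{l+1}$, and applies $d^l$ on the next interval. On the first interval it applies $d^{-1}=0$. This strategy is non-anticipative, and $V_N(\zeta^N)\ge V_0(z^0)$.

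To account for the delay, let $g_l(d)=F_l(z^l,0,d)-F_l(z^l,0,0)$ and $\hat z^l=z^l+hg_l(d^{l-1})$. We have $g_l=O(1)$ and $g_{l+1}=g_l+O(1/N)$. By \eqref{eq:dyn}, and by \eqref{eq:consistent} with $\bar d^{\,l}=d^{l-1}$,
\[
\hat z^{l+1}=\hat z^l+hF_l(\hat z^l,u^l,d^l)+O(N^{-2}).
\]
Since $\hat z^0=\zeta^0$, the discrete Gronwall inequality gives $\hat z^N=\zeta^N+O(1/N)$, and so $z^N=\zeta^N+O(1/N)$. This proves 3). Only the Lipschitz constant of $J$ was used.
\end{proof}

We now put \eqref{eq:euler} in a normal form. A \textit{staged game} on $\R^m$ with parameters $(M,\lambda)$, where $\lambda\ge1$, has stages $j=0,\dots,M-1$. Stage $j$ has a matrix $A_j$ with $\|A_j\|\le\lambda$, and is one of two kinds:
\begin{itemize}
\item a \textit{drift} $z\mapsto A_jz+r_j(z)$, where $r_j(z)_i=r_{ji}(z_i)$, $r_{ji}(0)=r_{ji}'(0)=0$ and $|r_{ji}'|,|r_{ji}''|\le\lambda$, or
\item a \textit{move} $z\mapsto z+A_jy$, where $y\in\ball$ is chosen by a designated player, the minimizer or the maximizer.
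\end{itemize}
The final payoff is $\omega(z)=|z+\gamma e_1|-\gamma$ for some $\gamma\ge0$. Let $W_j(z)$ be the value from $z$ just before stage $j$, with $W_M=\omega$. Put $R_j=(2\lambda)^{j+1}$ and $R=R_M$. Stage $j$ maps $R_j\ball$ into $R_{j+1}\ball$. Note that $\omega(z)=\Omega(z_1,|z|^2)$, where
\begin{equation}
\Omega(\alpha,\beta)=\sqrt{(\alpha+\gamma)^2+\max(\beta-\alpha^2,0)}-\gamma
\label{eq:Omega}
\end{equation}
is H\"older of exponent $1/2$ on bounded sets, uniformly in $\gamma$.

The recursion \eqref{eq:euler} is a staged game with $m=2n$. Use one half of the vector for $z$ and the other as a workspace. An Euler step first copies $z$ to the workspace. It then writes $u$ and $d$ there, by one move per ball, with $A_j$ a coordinate projection. Next it applies the layers of $f$, centered at $(x^l,0,0)$ as in \eqref{eq:centered}. Each takes two drifts: multiplication by $A$, and then $y_i\mapsto\sigma_i(\bar a_i+y_i)-\sigma_i(\bar a_i)$, split into its linear part and a remainder. Last, it adds $h$ times the workspace to $z$ and clears the workspace.

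After $N$ steps, apply the layers of $G$ centered at $x^N$, and then an orthogonal map taking $G(x^N)$ to $\gamma e_1$. This gives
\begin{equation}
V_0(z)=W_0(z,0)+\gamma-c .
\label{eq:encode}
\end{equation}
Here $M$ is bounded in terms of $N$ and $\Lambda$, and $\lambda$ depends only on $\Lambda$. We take $\lambda\ge2c_\Lambda+2\Lambda$, so that any position at which the controller must act lies in $R_0\ball$. The \textit{Avoid} game has the same stages with the two players exchanged.

The \textit{letters} of a staged game are the $2M$ matrices $A_j/\lambda$ and $A_j^\top/\lambda$. A \textit{word} $w$ is a formal product of $|w|$ letters, and $\words_k$ is the set of words with $|w|\le k$, including the identity. It is closed under transposition, and its members have norm at most one. We call $(z,z')$ a \textit{$(k,\delta)$-mirror pair} if, for all $w\in\words_k$,
\begin{equation}
|\ip{z+z'}{w(z-z')}|\le\delta,\quad\|w(z-z')\|_\infty\le\delta .
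\label{eq:mirror}
\end{equation}

\begin{Lemma}[Equivalence of Mirror Pairs]\label{lem:mirror}
Given $(M,\lambda,\eps)$, one can compute $k$ and $\delta>0$ such that, in every staged game with parameters $(M,\lambda)$ and for every $j\le M$, each $(k,\delta)$-mirror pair in $R_j\ball$ satisfies $|W_j(z)-W_j(z')|\le\eps$.
\end{Lemma}

\begin{proof}
Constants depend only on $(M,\lambda)$. Let $1/\eta\ge2$ be an integer, and put
\[
\rho=\frac1{4M},\qquad\theta=\rho\eta^2,\qquad L=1+(4/\eta^2)^M .
\]

\textit{The projections.} Write $z=a+b$ and $z'=a-b$. Summing over all words, define
\[
\Sigma=\sum_w\rho^{|w|}(wb)(wb)^\top .
\]
The words of length $\ell$ have total weight $2^{-\ell}$. By \eqref{eq:mirror}, for $\chi\in\{a,e_1,\dots,e_m\}$,
\[
\chi^\top\Sigma\chi\le2\delta^2+2^{-k}R^4 .
\]
Choose $k$ and $\delta$ so that this is at most $\theta^L\eta^2$. By construction $bb^\top\preceq\Sigma$, and $\rho A\Sigma A^\top\preceq\Sigma$ for every letter $A$.

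For $s=1,\dots,L$, let $P_s$ be the spectral projection of $\Sigma$ onto the eigenvalues greater than $\theta^s$, and let $Q_s=I-P_s$. The $P_s$ increase with $s$, $P_s\preceq\theta^{-s}\Sigma$, and $Q_s\Sigma Q_s\preceq\theta^sI$. Therefore
\begin{equation}
|Q_1b|\le\eta,\qquad|P_La|\le\eta,\qquad|P_Le_i|\le\eta .
\label{eq:ends}
\end{equation}
For a letter $A$,
\[
Q_{s+1}AP_sA^\top Q_{s+1}\preceq\frac{\theta^{-s}}{\rho}Q_{s+1}\Sigma Q_{s+1}\preceq\eta^2I .
\]
Applying this to $A$ and to $A^\top$ gives
\begin{equation}
\|Q_{s+1}AP_s\|\le\eta,\qquad\|P_sAQ_{s+1}\|\le\eta .
\label{eq:band}
\end{equation}

\textit{The invariant.} These projections now stay fixed, while $(z,z')=(a+b,a-b)$ denotes any pair in $R\ball$. Say that the pair is \textit{split} by an integer interval $[s,s']\subseteq[1,L]$ with \textit{defect} $E$ if
\[
|Q_sb|\le E\quad\text{and}\quad|P_{s'}a|\le E .
\]
This relation is symmetric in $z$ and $z'$, and it passes to subintervals. Defects add when pairs are added. By \eqref{eq:ends}, the original pair is split by $[1,L]$ with defect $\eta$. For any split pair, inserting $I=P_s+Q_s$ and using \eqref{eq:ends} gives
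\begin{equation}
\|b\|_\infty\le\eta R+E,\qquad|\ip ab|\le2RE .
\label{eq:small}
\end{equation}

\textit{Linear maps.} By \eqref{eq:band}, for a letter $A$,
\[
|Q_{s+1}Ab|\le\eta|b|+E,\qquad|P_{s'-1}Aa|\le\eta|a|+E .
\]
So $(A_jz,A_jz')$ is split by $[s+1,s'-1]$ with defect $O(E+\eta)$.

\textit{Drifts.} Since $|r_{ji}'(\alpha)|\le\lambda|\alpha|$,
\[
|r_{ji}(z_i)-r_{ji}(z_i')|\le2\lambda(|z_i|+|z_i'|)\,\|b\|_\infty .
\]
With \eqref{eq:small} this gives $|r_j(z)-r_j(z')|=O(E+\eta)$. Also $\sum_i|r_{ji}(z_i)|\le\lambda R^2/2$, so \eqref{eq:ends} gives $|P_Lr_j(z)|=O(\eta)$, and likewise for $z'$. Hence the pair after the drift is split by $[s+1,s'-1]$ with defect $O(E+\eta)$.

\textit{Moves.} Suppose $y\in\ball$ is played from $z$. The interval $[s,s']$ contains $\eta^{-2}$ consecutive subintervals of length $\lfloor\eta^2(s'-s)\rfloor$. The increments of $P$ over them are mutually orthogonal projections. So one of them, say $[s_1,s_1']$, has $|(P_{s_1'}-P_{s_1})y|\le\eta$. From $z'$ play the reflection
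\[
y'=y-2P_{s_1}y\in\ball .
\]
The half-difference of $y$ and $y'$ is $P_{s_1}y$, and their half-sum is $Q_{s_1}y$. Thus $(y,y')$ is split by $[s_1,s_1']$ with defect $\eta$. By the linear case, $(z+A_jy,\,z'+A_jy')$ is split by $[s_1+1,s_1'-1]$ with defect $O(E+\eta)$. A move from $z'$ is answered in the same way.

\textit{Conclusion.} If the interval has length $\ell\ge4/\eta^2$, then after either kind of stage it has length at least $\eta^2\ell-3\ge\eta^2\ell/4$. By the choice of $L$, it survives all stages, and the final defect is $O(\eta)$. For the final pair, \eqref{eq:small} gives
\[
z_1-z_1'=O(\eta),\qquad|z|^2-|z'|^2=4\ip ab=O(\eta).
\]
By \eqref{eq:Omega}, the payoffs differ by $O(\sqrt\eta)$. Every move from either state has an answer from the other, so backward induction through the minima and maxima bounds the difference of the values by the same amount. Take $\eta$ small.
\end{proof}

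We next give each input a simple mirror image. Fix an integer $K$ and orthonormal vectors $\phi_1,\dots,\phi_{K'}$ with $K'\le K$. A \textit{short move} at the state $z$ is a vector $v/\max(1,|v|)$, where
\begin{equation}
v=\sum_{\ell=1}^K\alpha_\ell w_\ell\chi_\ell ,
\label{eq:short}
\end{equation}
$\alpha_\ell\in K^{-2}\mathbb Z\cap[-1,1]$, $w_\ell\in\words_K$, and each $\chi_\ell$ is one of $e_1,\dots,e_m,\phi_1,\dots,\phi_{K'},z$.

\begin{Lemma}[Short Representatives]\label{lem:short}
Given $(M,\lambda,k,\delta)$, one can compute $K$ such that the following holds. For every staged game with parameters $(M,\lambda)$, vectors $\phi_1,\dots,\phi_{K'}$ can be found in $O(m^3)$ operations such that, for all $z\in R\ball$ and $y\in\ball$, some short move $v$ at $z$ makes $(y,v)$ a $(k,\delta)$-mirror pair and satisfies
\begin{equation}
|\ip z{w(y-v)}|\le\delta\quad\text{for all }w\in\words_k .
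\label{eq:relz}
\end{equation}
The constant in the cost depends only on $(M,\lambda,k,\delta)$.
\end{Lemma}

\begin{proof}
Constants in the estimates depend only on $(M,\lambda,k)$. Let $q$ be the number of words in $\words_k$, and let
\[
\mathbf q(x)=(\ip x{wx})_{w\in\words_k}\in\R^q .
\]
Let $\nu=1/\eta$ be a large integer, let $D=\nu+q\nu^3$, and let $\Theta$ be a finite $\eta$-net of the unit sphere of $\R^q$. For $\theta\in\Theta$, let $S_\theta$ be the span of orthonormal eigenvectors for the $D$ largest eigenvalues of the quadratic form $\theta\cdot\mathbf q$. If $m\le D$, let $S_\theta=\R^m$. Take the $\phi$'s to be an orthonormal basis of $S=\sum_\theta S_\theta$, and let $\Pi$ be the orthogonal projection onto $S$. This is all that has to be computed. The rest of the proof shows that $v$ exists.

\textit{Step 1: the structured part.} We find $p$ such that $\zeta=y-p$ has $|\zeta|\le1$, $\zeta\perp S$, and
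\begin{equation}
|\ip\zeta{w\chi}|\le\eta\ \text{ for }w\in\words_k,\ \chi\in\{e_1,\dots,e_m,z,p\}.
\label{eq:residual}
\end{equation}
Start from $p=\Pi y$. Suppose \eqref{eq:residual} fails for $g=w\chi$. Since $|p|\le2\le R$, we have $|g|\le R$. Replace $p$ by
\[
p+R^{-2}\ip\zeta g\,(g-\Pi g).
\]
This keeps $\zeta\perp S$ and lowers $|\zeta|^2$ by at least $\eta^2/R^2$, so the process stops within $R^2/\eta^2$ steps.

Throughout, $p$ is a sum of the form \eqref{eq:short} with real coefficients in $[-1,1]$. A step at most doubles the number of terms and then adds at most $1+\dim S$ more. It lengthens the words by at most $k$. So the number of terms and the word lengths are bounded independently of $m$.

\textit{Step 2: imitating the remainder.} We find $\zeta'\in S$ with $|\zeta'|\le1$ such that, for all $w\in\words_k$ and $g\in\{p,\zeta,z\}$, each of
\begin{equation}
\|w\zeta'\|_\infty,\quad|\ip{\zeta'}{wg}|,\quad|\ip\zeta{w\zeta}-\ip{\zeta'}{w\zeta'}|
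\label{eq:copy}
\end{equation}
is $O(\sqrt\eta)$. If $\zeta=0$, take $\zeta'=0$. Otherwise $S\ne\R^m$, so every $S_\theta$ has dimension $D$.

We choose orthonormal $v_1,\dots,v_\nu\in S$ in turn. Write
\[
\Delta_\ell=\mathbf q(\zeta/|\zeta|)-\mathbf q(v_\ell),\qquad Y_\ell=\Delta_1+\dots+\Delta_\ell ,
\]
with $Y_0=0$. Given $v_1,\dots,v_\ell$ with $\ell<\nu$, pick $\theta\in\Theta$ within $\eta$ of $Y_\ell/|Y_\ell|$, or any $\theta$ if $Y_\ell=0$. Let $v_{\ell+1}$ be a unit vector of $S_\theta$ that is orthogonal to $v_1,\dots,v_\ell$ and satisfies $(wv_{\ell+1})_i=0$ for every $w\in\words_k$ and $i$ such that $|(wv_{\ell'})_i|>\eta$ for some $\ell'\le\ell$. These are at most $\ell+q\ell\nu^2<D$ linear conditions, so such a vector exists.

Since $v_{\ell+1}\in S_\theta$ and $\zeta\perp S_\theta$, the ordering of the eigenvalues gives $\theta\cdot\Delta_{\ell+1}\le0$. Each $\Delta_\ell$ has norm at most $2\sqrt q$, so
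\[
Y_\ell\cdot\Delta_{\ell+1}\le\eta\,|Y_\ell|\,|\Delta_{\ell+1}|\le4q .
\]
Thus $|Y_{\ell+1}|^2\le|Y_\ell|^2+12q$, and $|\eta Y_\nu|\le\sqrt{12q\eta}$.

Now take independent uniform signs $\epsilon_\ell$, and set
\[
\zeta'=|\zeta|\sqrt\eta\,\sum_\ell\epsilon_\ell v_\ell .
\]
Then $|\zeta'|=|\zeta|$. For each $(w,i)$, at most one $\ell$ has $|(wv_\ell)_i|>\eta$. Hence $\|w\zeta'\|_\infty\le2\sqrt\eta$ for all signs. Next,
\[
\ip\zeta{w\zeta}-\ip{\zeta'}{w\zeta'}=|\zeta|^2\big(\eta(Y_\nu)_w-X_w\big),
\]
where $X_w=\eta\sum_{\ell\ne\ell'}\epsilon_\ell\epsilon_{\ell'}\ip{v_\ell}{wv_{\ell'}}$. By Bessel's inequality,
\[
\mathbb E\,X_w^2\le2\eta^2\sum_{\ell,\ell'}\ip{v_\ell}{wv_{\ell'}}^2\le2\eta
\]
and $\mathbb E\,\ip{\zeta'}{wg}^2\le\eta|g|^2$. For some choice of signs, the sum of these $4q$ squares is at most its mean, which is $O(\eta)$. This proves the bounds on \eqref{eq:copy}.

\textit{Step 3: assembly.} Let $v=p+\zeta'$, so that $y-v=\zeta-\zeta'$. Then
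\begin{align*}
\ip{y+v}{w(y-v)}={}&2\ip p{w\zeta}-2\ip p{w\zeta'}\\
&+\ip\zeta{w\zeta}-\ip{\zeta'}{w\zeta'}\\
&+\ip{\zeta'}{w\zeta}-\ip\zeta{w\zeta'} .
\end{align*}
Since $\words_k$ is closed under transposition, \eqref{eq:residual} and \eqref{eq:copy} show that this is $O(\sqrt\eta)$. The same holds for $\|w(y-v)\|_\infty$ and $\ip z{w(y-v)}$. Taking $w=I$ gives $|v|^2\le1+O(\sqrt\eta)$.

For large $K$, the vector $v$ has the form \eqref{eq:short} with real coefficients. Rounding them and projecting radially onto $\ball$ moves $v$ by $O(\sqrt\eta+1/K)$, and changes the three quantities by the same order. Choose $\eta$ small and then $K$ large.
\end{proof}

The two lemmas together let us restrict both players to short moves.

\begin{Corollary}[Restriction to Short Moves]\label{cor:restrict}
Given $(M,\lambda,\eps)$, one can compute $K$, and for each staged game the $\phi$'s in $O(m^3)$ operations, such that the values $W_j^{\rm sh}$ of the game restricted to short moves satisfy $|W_j^{\rm sh}-W_j|\le\eps$ on $R_j\ball$ for all $j$.
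\end{Corollary}

\begin{proof}
Take $(k,\delta)$ from Lemma~\ref{lem:mirror} for the accuracy $\eps/M$, and apply Lemma~\ref{lem:short} with $(k+2,\delta/(3\lambda^2))$. Let $y$ be a move at stage $j$ from $z$, and let $v$ be its short representative. For $w\in\words_k$,
\begin{multline*}
\ip{2z+A_j(y+v)}{wA_j(y-v)}\\
=2\ip z{wA_j(y-v)}+\ip{y+v}{A_j^\top wA_j(y-v)} .
\end{multline*}
By \eqref{eq:mirror} and \eqref{eq:relz}, this has modulus at most $\delta$, and also $\|wA_j(y-v)\|_\infty\le\delta$. So $(z+A_jy,\,z+A_jv)$ is a $(k,\delta)$-mirror pair, and $W_{j+1}$ differs on it by at most $\eps/M$. Short moves are legal moves. Hence restricting one minimum or maximum of $W_{j+1}$ to short moves changes it by at most $\eps/M$. Backward induction completes the proof.
\end{proof}

Searching the restricted game tree already takes polynomial time, but with an exponent that depends on $\eps$. The next lemma removes that dependence.

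\begin{Lemma}[Solution of Staged Games]\label{lem:solve}
Given $(M,\lambda,\eps)$, one can compute $C$ such that, for every staged game with parameters $(M,\lambda)$ and every $z^0\in R_0\ball$, the value $W_0(z^0)$ can be found to within $\eps$, along with an $\eps$-optimal first move, in $Cm^3$ operations.
\end{Lemma}

\begin{proof}
Let $\eps'=\min(\eps,1)/5$, and apply Corollary~\ref{cor:restrict} with accuracy $\eps'$. Constants in the error estimates depend only on $(M,\lambda,K)$. Let $\eta>0$ be small.

The \textit{atoms} are $e_1,\dots,e_m$, the $\phi$'s, and $z^0$. The atoms $e_1$, $z^0$ and the $\phi$'s are \textit{special}. A short move is specified by $K$ atoms other than $z^0$ and by a \textit{template}, which lists the coefficients, the words, and the terms that use the current state instead of an atom. The number of templates is independent of $m$.

A \textit{formal sum of size $H$} is an expression $\sum\alpha_\ell w_\ell\chi_\ell$ in atoms $\chi_\ell$, with at most $H$ terms, $|\alpha_\ell|\le H$ and $w_\ell\in\words_H$. We fix $H=H(M,\lambda,K,\eta)$ below, and put $\kappa=\eta^2/H^4$.

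\textit{The graph.} For all atoms $\chi,\chi'$ and $w\in\words_{2H}$, record $\ip\chi{w\chi'}$, rounded toward zero to a multiple of $\kappa$. Join two distinct atoms if one of their records is nonzero, and label the ordered pair by its records. Label each atom by its records with itself, and give each special atom a mark of its own. Label $e_i$ also by the values of every $r_{ji}$ on $\kappa\mathbb Z\cap[-R-2,R+2]$, rounded in the same way.

A vector $w\chi$ has at most $R^2/\kappa^2$ entries of modulus at least $\kappa$. So the degree of this graph, like its number of labels, is bounded independently of $m$. It is built with a bounded number of matrix products.

For a formal sum $\tilde z$ of size $H$, substituting the records gives estimates of $|\tilde z|^2$ and of each coordinate $\tilde z_i$, with errors at most $H^4\kappa=\eta^2$. The estimate of $\tilde z_i$ is zero unless $e_i$ occurs in the sum or is adjacent to an atom that does.

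\textit{Simulating a play.} Given a play of the restricted game, we use the labels alone to maintain a formal sum $\tilde z$ within $O(\eta)$ of the true state $z$. For small $\eta$ this keeps $|\tilde z|\le R+1$. Start with $\tilde z=z^0$.

At a drift, let $\mathcal I$ be the set of $i$ for which the estimate of $\tilde z_i$ has modulus at least $\eta$. For these $|\tilde z_i|\ge\eta/2$, so $\mathcal I$ has at most $4(R+1)^2/\eta^2$ elements. Let $\hat r_i$ be the recorded value of $r_{ji}$ at the grid point nearest the estimate, with a fixed rule for ties. Replace $\tilde z$ by
\[
A_j\tilde z+\sum_{i\in\mathcal I}\hat r_ie_i .
\]
On $\mathcal I$ we have $\hat r_i=r_{ji}(\tilde z_i)+O(\eta^2)$, a total Euclidean error of $O(\eta)$. Off $\mathcal I$ we have $|\tilde z_i|\le2\eta$, so $|r_{ji}(\tilde z_i)|\le\lambda\eta|\tilde z_i|$, again a total of $O(\eta)$. The drift is $2\lambda$-Lipschitz, so the error remains $O(\eta)$.

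At a move, substitute $\tilde z$ for the current state in \eqref{eq:short}. This gives a formal sum $\tilde v$ with $|\tilde v-v|\le K|\tilde z-z|$. Let $\beta$ be the estimate of $|\tilde v|^2$, and replace $\tilde z$ by
\[
\tilde z+\max(1,\beta)^{-1/2}A_j\tilde v .
\]
Radial projection and $\beta\mapsto\max(1,\beta)^{-1/2}$ are $1$-Lipschitz, so the error remains $O(\eta)$.

In both cases the size of the new sum is bounded in terms of the old size and $(M,\lambda,K,\eta)$, with no reference to $\kappa$. Iterating this bound over the $M$ stages defines $H$. At the end, let $\tilde\omega$ be $\Omega$ evaluated at the estimates of $\tilde z_1$ and $|\tilde z|^2$. It is within $O(\sqrt\eta)$ of the true payoff. Fix $\eta$ so that this error is at most $\eps'$.

\textit{Solving the simulated game.} Apart from the atoms chosen by the players, each stage brings in only neighbours of atoms already present. So $\tilde\omega$ is determined by the templates and by the isomorphism type of the labelled subgraph within distance $M$ of the chosen and special atoms, with those atoms distinguished. There are boundedly many such types. Each is described by a first-order formula that lists its vertices and labels and states that there are no other vertices within distance $M$. We evaluate $\tilde\omega$ on every type and list of templates by running the simulation on the labels. If a run exceeds the size $H$ or the range of the records, then that case does not occur in the graph and we discard it.

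For a threshold $\vartheta$ and fixed templates, the statement $\tilde\omega\le\vartheta$ is thus a bounded disjunction of such formulas. Express each move of the minimizer by a disjunction over templates and $K$ existential quantifiers, and each move of the maximizer by a conjunction and $K$ universal quantifiers. The statement that the minimizer can force $\tilde\omega\le\vartheta$ becomes a first-order sentence of bounded length. Theorem~\ref{thm:seese} decides it in time linear in $m$.

Testing $\vartheta\in\eps'\mathbb Z\cap[-R-1,R+1]$ locates the value of the simulated game to within $\eps'$. At every position, the simulated value is within $2\eps'$ of the unrestricted value. We therefore obtain $W_0(z^0)$ to within $3\eps'$.

For the first move, take the least threshold at which the sentence holds if the minimizer moves first, and the greatest at which it fails otherwise. Fix the template and then the atoms one at a time, marking each candidate and testing whether the outcome is preserved. The number of tests is linear in $m$. The move found is $\eps'$-optimal in the simulated game, and hence $5\eps'$-optimal in the staged game.
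\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $N$ with $c_\Lambda/N\le\eps/4$. By \eqref{eq:encode} and Lemma~\ref{lem:solve}, compute $V_0(0)$ to within $\eps/4$, and add $\eps/2$ to obtain $\hat V$. Then
\[
V_0(0)+\eps/4\le\hat V\le V_0(0)+3\eps/4 ,
\]
and part 3) of Lemma~\ref{lem:time} gives the first line of \eqref{eq:main}.

At time $\tau_l$ the controller measures $z^l$ and applies Lemma~\ref{lem:solve} to the remaining stages. It does so once for each factor of $\cset$, with accuracy $N^{-2}/\Lambda$. The resulting input attains the minimum in \eqref{eq:euler} to within $N^{-2}$. By part 2) of Lemma~\ref{lem:time},
\[
J(\xi(T))\le V_0(0)+\eps/4\le\hat V .
\]
All parameters depend only on $(\Lambda,\eps)$, and $m=2n$. For the \textit{Avoid} game, use Lemma~\ref{lem:time} with $-J$, exchange the players in the staged game, and subtract $\eps/2$.
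\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aug}]
Take $N$ as above, and take $(k,\delta_0)$ from Lemma~\ref{lem:mirror} for the accuracy $\eps/4$. Apply Lemma~\ref{lem:short} with $(k,\delta_0/2)$. With $y=(x-x_0,0)\in\R^m$, let the lifting functions be
\[
\ip\chi{wy}\quad(w\in\words_{K+k}),\qquad\ip y{wy}\quad(w\in\words_k),
\]
where $\chi$ ranges over the $e_i$ and the $\phi$'s. They have the stated number, form and cost. Put $\delta=\delta_0/(4K+2)$.

Let $y,y'\in\ball$ correspond to $x,x'$, and let $v$ be the short representative of $y$ at the state $z=0$. For $w\in\words_k$,
\[
\ip{y+v}{w(y-v)}=\ip y{wy}+\ip v{(w-w^\top)y}-\ip v{wv}.
\]
The coefficients of $v$ have absolute sum at most $K$. So replacing $y$ by $y'$ changes this expression by at most $(1+2K)\delta=\delta_0/2$, and changes $\|w(y-v)\|_\infty$ by at most $\delta$. Both $(y,v)$ and $(y',v)$ are therefore $(k,\delta_0)$-mirror pairs, and $|W_0(y)-W_0(y')|\le\eps/2$. Part 3) of Lemma~\ref{lem:time} and \eqref{eq:encode} finish the proof for $V$. The \textit{Avoid} game has the same letters, so the same $\Psi$ serves for $V^-$.
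\end{proof}

\section{DEMONSTRATION}

We check the assumptions for coupled versions of the two systems in \cite{source}, and then construct the hard instances. In the first two examples there are $p$ sites, with state $x=(a,b)\in\R^p\times\R^p$. The coupling $\Gamma$ is any matrix, possibly dense, whose absolute row and column sums are at most one, so that $\|\Gamma\|\le1$. The target is a Euclidean ball. The horizon and $\|x_0\|_\infty$ are bounded independently of $p$.

\subsection{Slow Manifold Network}

With $(v,v')=u/2+d/4$ and $u,d\in\ball\subset\R^{2p}$, let
\begin{align*}
\dot a_i&=-0.05\,a_i+(\Gamma a)_i+v_i,\\
\dot b_i&=a_i^2-b_i+(\Gamma b)_i+v_i' .
\end{align*}
Gronwall's inequality bounds first $\|a\|_\infty$ and then $\|b\|_\infty$, uniformly in $p$, along all trajectories from $x_0+\ball$. Outside that range we modify the square so that its first two derivatives are bounded, which changes none of these trajectories. Then $f$ has two layers. Its signals are coordinates of the state, the inputs and $f$. Since $f$ is bounded entrywise on this range and its Jacobian has bounded row sums, (A3) holds. Theorems~\ref{thm:main} and \ref{thm:aug} apply with $n=O(p)$ and with $\Lambda$ independent of $p$.

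Such games do not become linear as $p$ grows. Consider the simpler cascade $\dot a=d$, $\dot b_i=a_i^2$ from the origin, with $d\in\ball$, $J=|b|$ and unit horizon. Here $|b(T)|\le\int|a|^2\le1/3$, with equality when $d$ is held on one site. The value is $1/3$ for every $p$. The linearization at the origin has value $0$, and an evenly spread disturbance achieves only $1/(3\sqrt p)$.

\subsection{Van der Pol Network}

With $u,d\in\ball\subset\R^p$ and $\|B_1\|,\|B_2\|\le1$, let $\dot a_i=b_i$ and
\[
\dot b_i=(1-a_i^2)b_i-a_i+(\Gamma a+B_1u+B_2d)_i .
\]
The quantity $E=\max_i(a_i^2+b_i^2)$ obeys $\dot E\le5E+8$ almost everywhere, so all coordinates are bounded uniformly in $p$. The identity
\[
6a_i^2b_i=(b_i+a_i)^3+(b_i-a_i)^3-2b_i^3
\]
expresses the nonlinearity through scalar cubes, which we modify outside the visited range as before. The assumptions follow in the same way. For every fixed accuracy, the values and controllers of this game therefore cost $O(p^3)$, even when all the oscillators are in motion.

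\subsection{Hard Instances}\label{sec:hard}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let $B$ be the signed edge-vertex incidence matrix of a cubic graph on $p$ vertices, so that $\|B\|\le\sqrt6$. By taking disjoint copies, assume that $p$ is a square. Then
\[
\mathsf m\triangleq\max_{s\in\{\pm1\}^p}|Bs|/\sqrt p=2\sqrt{\operatorname{maxcut}/p}.
\]
Max-Cut on cubic graphs is NP-hard to approximate within some constant factor \cite{alimonti}, and $\operatorname{maxcut}/p$ lies in $[3/4,3/2]$. So $\mathsf m$ is NP-hard to approximate within some rational $\eps_0\in(0,1)$.

Take $\dot x=d$, $x_0=0$, $T-t=1$ and $c=0$, so that $V=\max_{x\in\dset}|G(x)|$. For 1), let $\dset=[-p^{-1/2},p^{-1/2}]^p$ and $G(x)=Bx$. Then $V=\mathsf m$ by convexity.

For 2) and 3), let $\dset=\ball$ and
\[
G(x)=p^{-1/2}\sum_i\sigma\big((B^\top x)_i\big).
\]
With $\sigma(\alpha)=|\alpha|$, duality of norms gives $V=\mathsf m$. For 3), take $\sigma(\alpha)=\mu\sqrt{\alpha^2+\mu^2}$ with $\mu=\eps_0/(2\sqrt p)$. Then $|\sigma'|,|\sigma''|\le1$ and $\mathsf m\le V/\mu\le\mathsf m+\eps_0/2$. Since $n\ge p$, an error of $\eps_0^2/(4\sqrt n)$ in $V$ is an error of at most $\eps_0/2$ in $V/\mu$.
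\end{proof}

\section{CONCLUSION}

For smooth network games with Euclidean input bounds, under (A1)--(A3), we have shown that HJR at fixed accuracy has no curse of dimensionality. Conservative, $\eps$-tight values and their controllers can be computed in time cubic in the dimension. The value is carried by an explicit augmented state with linear and quadratic entries, which tolerates an entrywise error independent of the dimension.

Two limits should be kept in view. First, a Euclidean budget lets the players drive only boundedly many sites far from the nominal trajectory at once, although they choose those sites adaptively. Proposition~\ref{prop:hard} shows that independent budgets for all sites lead to a hard problem. Second, the constant $C$ obtained here is an iterated exponential in $1/\eps$. The proposition indicates that it cannot be polynomial, but we do not know its true order. Future work may include singly exponential bounds, nearly linear time for sparse networks, and practical solvers that search over short moves.

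\end{document}
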